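# What Availability Rates and Sales Reveal About Logit Preferences: Sharp Bounds for Quick-Commerce Assortment Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer often knows how frequently each product was available and how much of it was sold, but not which products were available together. We ask what such a record reveals about the weights of a multinomial logit model. The question inverts the convex hull of assortment decisions and choice probabilities studied by Chen, He, Rong and Wang (2024): the point is given and the weights are unknown. Testing whether one weight vector fits the record is NP-complete. Nevertheless, we determine the exact range of every weight. The upper limits are given by a product formula and are reached simultaneously. Each lower limit is the root of a monotone equation in one variable. We then consider assortment planning against all weights that fit the record. This problem is NP-hard, and planning with either of two natural point estimates can earn an arbitrarily small fraction of its optimal value. Planning with our lower limits earns at least one half, and the factor is tight for that plan.

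**Key words:** quick commerce; multinomial logit model; stockouts; partial identification; convex hull; robust assortment optimization

## 1. Introduction

Two consumers who open the same quick-commerce application on the same day rarely see the same products. Fresh items sell out, replenishments arrive, and the platform personalizes its display. A standard report compresses this history into two numbers per product: the fraction of consumers to whom it was available, and the fraction who bought it. A supplier, or a store that sells through a third-party platform, may have no other information.

Assortment planning requires preference weights, and these cannot be read off such a report. A product may have sold poorly because consumers dislike it, or because it usually appeared beside strong competitors. The strength of those competitors is uncertain for the same reason.

Chen et al. (2024) study the forward version of this relation under the multinomial logit (MNL) model. For known weights, they consider the convex hull of assortment decisions and the resulting choice probabilities. Separation over this hull is NP-hard, but two families of inequalities describe it for one product at a time. A point of the hull is exactly a report of the above kind. We therefore ask the inverse question:

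> *Given the availability rate and the sales share of each product, which preference weights are possible?*

We answer it for each individual weight, with no assumption on how products were offered together. For example, let the availability rates be $x_1\ge\dots\ge x_n$, let the sales shares be $s_1,\dots,s_n$, and put $g_k=x_k-\sum_{t\ge k}s_t$. If $g_1,\dots,g_k$ are positive, the largest possible weight of product $k$ is

$$
\frac{s_k}{g_k}\prod_{t<k}\Bigl(1+\frac{s_t}{g_t}\Bigr).
$$

Otherwise its weight can be arbitrarily large.

### 1.1. Contribution

1. We bound the mass of no-purchases within any group of consumers by an explicit curve computed from the record (Theorem 1). The unknown weights of the competing products are eliminated from the bound.

2. We obtain the exact range of every weight (Theorems 2 and 3). One sort and a linear scan give all upper limits. Each lower limit is found by bisection, with $\mathcal O(n)$ operations per step. Closely related questions are NP-hard, including the upper limit of one weight when availability is reported for two shifts (Proposition 2).

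3. We apply the bounds to assortment planning. They give the largest possible lost sales in closed form (Corollary 1). They also reduce robust planning for personalized online assortments to one ordinary instance of the problem of Chen et al. (2024), losing a factor of at most two (Theorem 4).

### 1.2. Literature Review

Demand estimation under stockouts usually fills in the missing assortments with a model. Anupindi et al. (1998), Musalem et al. (2010) and Conlon and Mortimer (2013) model the depletion of inventory. Bruno and Vilcassim (2008), whose data are closest to ours, simulate assortments from product-level availability rates. Remenyi and Luo (2020) incorporate partial availability into MNL estimation. These methods return point estimates. We determine how far each weight can move when the joint availability is unrestricted.

A second stream studies partial identification. Barseghyan et al. (2021) and Lu (2022) derive inequalities for models with unobserved choice sets, using restrictions such as a minimum size or known inner and outer sets. Bugni et al. (2026) treat an unobserved outside share, and Scheid et al. (2026) bound counterfactuals under mixed MNL. We are not aware of earlier sharp bounds based on marginal availability rates. Farias et al. (2013) study worst-case revenue prediction from limited data. Rusmevichientong and Topaloglu (2012) study robust MNL planning for a given uncertainty set, and we use their observation that increasing weights cannot lower the optimal revenue.

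Our closest technical predecessor is Chen et al. (2024). Our two extremal schedules have the shapes of the decompositions in the proof of their Theorem 5, and our basic inequality is a conditional form of their inequality (Under). Multiplying through by the MNL denominator is also the device of He et al. (2023). In those papers the weights are fixed, whereas here a change of schedule moves them together.

Three further ingredients are classical. Inverting shares for a known schedule follows Berry (1994). For a schedule known to be nested, the formula above is the product-limit estimator of Lynden-Bell (1971); our contribution is its extremality over all schedules. Our hardness proof asks whether random variables with given marginals can have a constant sum, the question of joint mixability (Wang and Wang 2016).

### 1.3. Organization

Section 2 defines the compatible weights and gives the hardness results. Section 3 develops the comparison inequality, and Section 4 derives the sharp bounds. Section 5 presents applications, and Section 6 concludes. All proofs are in the e-companion.

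## 2. Model

### 2.1. Formulation

Let $N=\{1,\dots,n\}$ be the set of products. Product $j$ has preference weight $u_j>0$ and revenue $r_j\ge0$, and the no-purchase option has weight one. For a vector $v$, write $v(A)=\sum_{j\in A}v_j$, and let $U(S)=1+u(S)$. A consumer offered $S$ buys $j\in S$ with probability $u_j/U(S)$. The expected revenue is $R(S;u)=\sum_{j\in S}r_ju_j/U(S)$.

We identify past consumers with the interval $[0,1]$. A *schedule* is a piecewise constant assignment of assortments to this interval, or equivalently a random assortment $S$. The firm observes a *record* $(x,s)$ of availability rates $x_j\in(0,1]$ and sales shares $s_j>0$. Let $s_0=1-s(N)$. A schedule and a weight vector *reproduce* the record if

$$
\Pr(j\in S)=x_j\quad\text{and}\quad \mathbb E\Bigl[\frac{u_j\mathbf 1\{j\in S\}}{U(S)}\Bigr]=s_j\qquad\text{for } j\in N. \tag{Record}
$$

A weight vector is *compatible* if it reproduces the record with some schedule. Let $\Theta$ be the set of compatible vectors.

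**Proposition 1.** *The set $\Theta$ is nonempty if and only if $s_0>0$ and $s_j<x_j$ for all $j\in N$. In that case it is path-connected.*

We assume these conditions from now on.

### 2.2. Two point estimates

The *scaled estimate* treats product $j$ as always present with weight $x_ju_j$, which gives $u_j=s_j/(x_js_0)$. The *independence estimate* solves (Record) for the schedule that offers products independently.

**Example 1.** Let $n=2$, $x_1=x_2=3/4$ and $s_1=s_2=1/4$.

| Assumption | $u_1=u_2$ |
|---|---|
| Scaled estimate | $2/3\approx0.667$ |
| Stockouts never coincide | $1/\sqrt2\approx0.707$ |
| Stockouts are independent | $2/\sqrt7\approx0.756$ |
| Stockouts always coincide | $1$ |

Section 4 shows that the range of each weight is $[1/\sqrt2,1]$. Thus the scaled estimate is not compatible with any schedule. ∎

### 2.3. The connection between compatible weights and the convex hull

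Chen et al. (2024) study the set

$$
\mathcal B(u)=\Bigl\{\Bigl(\chi_S,\ \frac1{U(S)},\ \frac{\chi_S}{U(S)}\Bigr)\Bigm| S\subseteq N\Bigr\},
$$

where $\chi_S$ is the indicator vector of $S$. Put $y_0=s_0$ and $y_j=s_j/u_j$. Then $u\in\Theta$ if and only if $(x,y_0,y)\in\operatorname{conv}\mathcal B(u)$. Both the point and the polytope depend on $u$, and the difficulty of the hull carries over to $\Theta$.

**Proposition 2.**

1. *Deciding whether a given $u$ belongs to $\Theta$ is NP-complete.*
2. *Computing $\inf_{u\in\Theta}u(N)$ is NP-hard, even if every $x_j=1/2$.*
3. *Finding an assortment $S$ that maximizes $\inf_{u\in\Theta}R(S;u)$ is NP-hard.*
4. *Suppose availability rates are reported separately for two equal shifts, and sales only in total. Then deciding whether the weight of a given product can be at least one is NP-hard.*

### 2.4. Preliminaries

We use two constructions to show that bounds are attained. The first corrects weights that sell too much. The second places a group of products within part of the consumer population.

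**Lemma 1.**

1. *Suppose a schedule has availability rates $x$, and under weights $v$ each product $j$ sells at least $s_j$. Then some $u\le v$ belongs to $\Theta$.*
2. *Let $I$ be an interval of length $\ell$, and let $c\ge1$. Let $Q\subseteq N$ satisfy $s(Q)<\ell$ and $x_t\le\ell$ for $t\in Q$. Suppose the alternatives outside $Q$ have total weight $c$ throughout $I$. Then each $t\in Q$ can be offered on a subset of $I$ of length $x_t$, with a weight $u_t\ge s_t/(\ell-s(Q))$, so that it sells exactly $s_t$.*

## 3. Comparison framework

For a group of consumers $E\subseteq[0,1]$, let

$$
\nu(E)=\mathbb E\bigl[\mathbf 1_E/U(S)\bigr]
$$

be the mass of those in $E$ who buy nothing. The total mass is $s_0$, and (Record) gives

$$
u_j=\frac{s_j}{\nu(j\in S)}. \tag{1}
$$

Bounding a weight therefore amounts to asking how unevenly no-purchases can be spread over consumers. We show that the extreme case is a market in which products enter one at a time and never leave.

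Fix $B\subseteq N$ and $\sigma>0$. Label the products of $B$ as $1,2,\dots$ in nonincreasing order of availability, and let $a_k=1-x_k$. With $z^+=\max\{z,0\}$, define

$$
g_k=\sigma+\sum_{t<k}s_t-a_k,\qquad \phi_k=\frac{g_k^+}{g_k^++s_k},
$$

$$
L_B(\xi;\sigma)=\min\Bigl\{\sigma,\ \int_0^\xi\prod_{k\in B:\,a_k<\zeta}\phi_k\;d\zeta\Bigr\}\qquad\text{for }\xi\ge0. \tag{Curve}
$$

After sorting, one evaluation takes $\mathcal O(n)$ operations.

Let $K\ge0$ be the largest index such that $g_1,\dots,g_K>0$, and call products $1,\dots,K$ *active*. Put

$$
w_k=\frac{s_k}{g_k}\prod_{t<k}\Bigl(1+\frac{s_t}{g_t}\Bigr)\quad\text{for }k\le K,\qquad \xi^*=\sigma+\sum_{k\le K}s_k .
$$

The *staircase market* has consumers $[0,\xi^*]$. It offers each active product $k$, with weight $w_k$, to all consumers after $a_k$.

**Lemma 2.** *Write $L=L_B(\cdot\,;\sigma)$.*

1. *$L_B$ is continuous and nondecreasing in each argument.*
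2. *A product $k\in B$ is active if and only if $a_k<\xi^*$.*
3. *For $\xi\le\xi^*$, $L(\xi)$ is the mass of no-purchases in $[0,\xi]$ in the staircase market. Moreover, $L(\xi^*)=\sigma$, and $w_k\bigl(\sigma-L(a_k)\bigr)=s_k$ for every active $k$.*

Thus the staircase market sells exactly $s_k$ of each active product and has no-purchase mass $\sigma$. The next theorem compares it with an arbitrary schedule.

**Theorem 1.** *Let a schedule and weights reproduce the record. Let $B\subseteq N$, $c\ge1$ and $\sigma\ge cs_0$. If $U(S\setminus B)\ge c$ throughout an event $E$, then*

$$
c\,\nu(E)\le L_B\bigl(\Pr(E);\sigma\bigr).
$$

The proof uses a feedback between absence and weight. Concentrating no-purchases in $E$ requires removing products from $E$. By (1), a product that misses many no-purchases must have a large weight. It then suppresses no-purchases wherever it remains. These effects can be bounded one product at a time, in order of availability.

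**Remark 1.** The proof uses only lower bounds on $s_t$ for $t\in B$ and an upper bound on $s_0$. Positive confidence limits can therefore replace the exact shares in Theorem 1. ∎

## 4. Sharp bounds

### 4.1. Upper limits

Take $B=N$ and $\sigma=s_0$, so that $x_1\ge\dots\ge x_n$ and $g_k=x_k-\sum_{t\ge k}s_t$. Define

$$
\overline u_k=\begin{cases}\dfrac{s_k}{g_k}\displaystyle\prod_{t<k}\Bigl(1+\frac{s_t}{g_t}\Bigr)&\text{if } g_1,\dots,g_k>0,\\[2mm] +\infty&\text{otherwise.}\end{cases} \tag{Upper}
$$

**Theorem 2.** *Every $u\in\Theta$ satisfies $u\le\overline u$. If $\overline u$ is finite, it reproduces the record with the nested schedule that offers each $k$ on $(1-x_k,1]$. In general, $\Theta$ contains vectors that equal $\overline u$ in all its finite coordinates and are arbitrarily large in all the others.*

One schedule therefore makes all products as attractive as possible at once. In particular, $\Theta$ is bounded exactly when each product's availability rate exceeds the combined sales of all products that are available no more often.

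### 4.2. Lower limits

To make product $j$ weak, we offer it to the consumers who see the fewest other products. On the event $\{j\in S\}$, product $j$ and the no-purchase option act as one alternative of weight $1+u_j$. This suggests applying Theorem 1 with $c=1+u_j$. Define

$$
\Phi_j(v)=\frac v{1+v}\,L_{N\setminus\{j\}}\bigl(x_j;\,(1+v)s_0\bigr)\qquad\text{for }v\ge0. \tag{Lower}
$$

**Theorem 3.** *The function $\Phi_j$ is continuous and strictly increasing. The equation $\Phi_j(v)=s_j$ has a root $\underline u_j$ in $\bigl(0,\,3/(s_0(x_j-s_j))\bigr)$, and*

$$
\inf_{u\in\Theta}u_j=\underline u_j .
$$

*Every value strictly between $\underline u_j$ and $\overline u_j$ is the $j$th coordinate of a compatible vector.*

In Example 1 the equation becomes $v(2+3v)=(1+v)^2$, with positive root $1/\sqrt2$.

**Remark 2.** The single-product inequalities of Chen et al. (2024) do not give the lower limit, even when imposed for all products together. For $n=2$ and $\{j,t\}=\{1,2\}$, they read

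$$
(1+u_j)y_j+u_t(y_1+y_2-y_0)^+\le x_j\le(1+u_j)y_j+u_t\min\{y_1,y_2\}.
$$

In Example 1, take $u=(0.7,0.8)$. To three decimals, the intervals for $x_1$ and $x_2$ are $[0.743,0.857]$ and $[0.681,0.781]$. Both contain $3/4$, although $u_1<1/\sqrt2$. Theorem 1 is stronger because it also constrains the competitors conditionally on $j$ being offered. ∎

Different products generally reach their lower limits under different schedules. A group of small total weight can nevertheless come close to all its limits at once.

**Proposition 3.** *Let $A\subseteq N$ satisfy $\underline u(A)<1$. For every $\varepsilon>0$, some $u\in\Theta$ satisfies*

$$
u_j\le(1+\varepsilon)\,\frac{\underline u_j}{1-\underline u(A)}\qquad\text{for all } j\in A.
$$

## 5. Applications

### 5.1. Lost sales and potential revenue

Had every product always been available, the purchase rate would have been higher by $s_0-1/U(N)$. We call this quantity the lost sales. A family of assortments is *downward closed* if it contains all subsets of its members, as under a cardinality constraint.

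**Corollary 1.** *With $g_k$ as in Section 4.1, the supremum of the lost sales over $\Theta$ is*

$$
s_0-\prod_{k\in N}\frac{g_k^+}{g_k^++s_k}.
$$

*If $\overline u$ is finite and $\mathcal F$ is downward closed, then $\max_{u\in\Theta}\max_{S\in\mathcal F}R(S;u)=\max_{S\in\mathcal F}R(S;\overline u)$.*

### 5.2. Robust planning of personalized assortments

Consider the front-warehouse configuration of Chen et al. (2024). The firm stocks $S_0\in\mathcal F_0$ and shows a subset $S_i\in\mathcal F_i$ to each online segment $i\in M$. The family $\mathcal F_0$ is arbitrary, and each $\mathcal F_i$ is downward closed. Segment $i$ has arrival probability $\alpha_i>0$, its own revenues, and its own record with compatible set $\Theta_i$. The robust problem is

$$
Z^*=\max\Bigl\{\sum_{i\in M}\alpha_i\inf_{u\in\Theta_i}R_i(S_i;u)\Bigm| S_0\in\mathcal F_0,\ \ S_i\subseteq S_0,\ \ S_i\in\mathcal F_i\ \text{ for } i\in M\Bigr\}. \tag{Robust}
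$$

By Proposition 2, it is NP-hard even with one segment and no constraints.

The *lower-limit plan* solves the ordinary problem in which segment $i$ has the weights $\underline u^i$ of Theorem 3. Let $\underline Z$ be the optimal value of that problem. The formulations of Chen et al. (2024) apply to it unchanged. With one segment and a cardinality constraint, it is a linear program. Let $\pi_0$ be the smallest no-purchase probability, under these weights, of any feasible assortment of any segment.

**Theorem 4.** *The lower-limit plan earns at least $\underline Z$ under all compatible weights, and*

$$
\underline Z\ge\max\{1/2,\ \pi_0\}\cdot Z^*.
$$

The plan is thus nearly optimal when conversion rates are low. The next example shows that the constant $1/2$ is tight for this plan. It also shows that neither estimate of Section 2.2 has a constant guarantee.

**Example 2.** Let $n\ge3$ and let $\theta>0$ be small. Products $1,\dots,n$ have $x_j=\theta$ and $s_j=\theta/n$. An additional staple product $h$ has $x_h=1-\theta$ and $s_h=1-2\theta$. There is one segment and no constraint. Let $\theta\to0$.

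1. If $r_1=\dots=r_n=1$ and $r_h=1/2+1/n$, then $Z^*\to1$. The worst-case revenue of the lower-limit plan is at most $1/2+2/n+o(1)$.
2. If $r_1=1$, $r_h=1/2$ and all other revenues are zero, then $Z^*\ge1/2-o(1)$. Planning with either point estimate gives worst-case revenue $1/n$. ∎

## 6. Conclusion

Availability rates and sales confine each MNL weight to an interval whose endpoints are easy to compute, although the joint set of compatible weights is intractable. The lower endpoints suffice to plan personalized online assortments within a factor of two of the robust optimum.

Three questions remain open. The first is to find sharp bounds on a ratio $u_j/u_k$ when neither product is always available. The second is to use known restrictions on past assortments, such as a fixed page size; our bounds remain valid there but need not be sharp. The third is whether (Robust) with one segment admits an approximation scheme.

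# E-Companion: Proofs

## EC.1. Proof of Proposition 1

The conditions are necessary because every consumer has a positive no-purchase probability.

For a schedule with availability rates $x$, define

$$
G(\lambda)=\mathbb E\log\Bigl(1+\sum_{j\in S}e^{\lambda_j}\Bigr)-\sum_{j\in N}s_j\lambda_j .
$$

The weights $u_j=e^{\lambda_j}$ reproduce the record exactly when $\nabla G(\lambda)=0$. The second derivative of $G$ in a direction $d\ne0$ is the expected conditional variance, given $S$, of $d$ at the chosen alternative, where $d_0=0$. It is positive because every product is offered with positive probability. Hence $G$ is strictly convex.

For sufficiency, choose $\varepsilon>0$ with $n\varepsilon\le s_0$ and $s_j+\varepsilon\le x_j$ for all $j$. Take disjoint intervals of lengths $s_j+\varepsilon$. Offer $j$ on a set of length $x_j$ containing the $j$th interval. Then

$$
G(\lambda)\ge\sum_{j\in N}\bigl((s_j+\varepsilon)\lambda_j^+-s_j\lambda_j\bigr),
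$$

so $G$ is coercive and has a stationary point.

For connectedness, take two compatible vectors, and let $G_0$ and $G_1$ correspond to their schedules. Each is strictly convex and has a minimizer, so each is coercive. Mixing the schedules gives $G_\tau=(1-\tau)G_0+\tau G_1$. Its minimizer is unique and stays in a bounded set for $\tau\in[0,1]$. The minimizer therefore depends continuously on $\tau$, which gives a path in $\Theta$. ∎

## EC.2. Proof of Proposition 2

We reduce from Partition. Given positive integers $p_1,\dots,p_n$ with $n\ge2$ and even sum $2P$, the question is whether some $S$ has $p(S)=P$. Put $u_j^*=p_j/P$ and $s_j=p_j/(4P)$.

*Parts 1 and 2.* Let every $x_j=1/2$, and note that $s_0=1/2$. If a partition exists, offer each side with probability $1/2$. This shows that $u^*\in\Theta$, and $u^*(N)=2$.

Now take any reproducing pair, write $U=U(S)$, and let

$$
\eta:=\mathbb E\bigl[(U-2)^2/U\bigr]=\mathbb E U-4+4s_0=u(N)/2-1 .
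$$

In particular, $u(N)\ge2$. Suppose that $\eta<1/(196P^2)$. Then $u(N)\le3$ and $U\le4$, so $\mathbb E|U-2|\le2\sqrt\eta$. Since $|1/U-1/2|\le|U-2|/2$, we have $|\nu(j\in S)-1/4|\le\sqrt\eta$. As $u_j^*=4u_j\nu(j\in S)$, it follows that

$$
\sum_{j\in N}|u_j^*-u_j|\le12\sqrt\eta .
$$

Some offered $S$ has $|u(S)-1|\le2\sqrt\eta$. For this set, $|p(S)/P-1|\le14\sqrt\eta<1/P$, so $p(S)=P$.

Hence, if no partition exists, every compatible vector has $u(N)\ge2+1/(98P^2)$. This proves both hardness claims. For fixed $u$, the equations (Record) are linear in the probabilities of the assortments. A basic solution uses at most $2n+1$ assortments, which places membership in NP.

*Part 3.* Add a product $h$ with $x_h=1$ and $s_h=1/4$. Now $s_0=1/4$, so $u_h=1$ by (1). Product $h$ and the no-purchase option act as one alternative of weight two. The compatible weights on $N$ are therefore twice those above.

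Let $W=\inf u(N)$ and $V=W/(1+W)$. If a partition exists, then $V=4/5$. Otherwise $W\ge4+1/(49P^2)$, which gives $V\ge4/5+1/(1230P^2)$.

Set $r_j=1$ on $N$ and $r_h=4/5+1/(2000P^2)$. The best worst-case revenue without $h$ is $V$. With $h$ it is

$$
\frac{W+r_h}{W+2}=\frac{(W+1)V+r_h}{W+2}.
$$

Thus every optimal assortment contains $h$ if a partition exists, and none does otherwise.

*Part 4.* Each $j\in N$ has availability rate $1/2$ in the first shift and $1$ in the second. A product $h$ is offered throughout the first shift and never in the second, with $s_h=1/6$. Then $s_0=1/3$.

For a reproducing pair, let $W=u(N)$ and let $y$ be the no-purchase mass of the first shift. We have

$$
y=\frac13-\frac1{2(1+W)},\qquad u_h=\frac1{6y}.
$$

Jensen's inequality in the first shift gives $2y\ge1/(1+u_h+W/2)$, that is, $y(2+W)\ge2/3$. If $W<2$, then $y<1/6$ and this fails. Hence $W\ge2$ and $u_h\le1$.

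If $u_h=1$, then $W=2$ and Jensen's inequality is tight, so the total weight is three for almost every consumer. This gives $s_j=u_j/4$, so $u=u^*$ on $N$. Any assortment used with positive probability in the first shift then yields a partition. Conversely, alternating the two sides of a partition in the first shift reproduces the record with $u^*$ and $u_h=1$. ∎

## EC.3. Proof of Lemma 1

For part 1, fix the schedule and let $T_j(u)=s_j/\mathbb E[\mathbf 1\{j\in S\}/U(S)]$. The map $T$ is continuous and nondecreasing, and $T_j\ge s_j$. By assumption, $T(v)\le v$. The iterates from $v$ therefore decrease to a positive fixed point, which satisfies (Record).

For part 2, apply Proposition 1 to the record $(x_t/\ell,s_t/\ell)_{t\in Q}$. Rescale the resulting schedule to $I$ and multiply the weights by $c$. Before this multiplication, (1) shows that the weight of $t$ is at least $s_t/(\ell-s(Q))$. ∎

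## EC.4. Proof of Lemma 2

Part 1 holds because each $\phi_k\in[0,1)$ is continuous and nondecreasing in $\sigma$.

For part 2, an active $k$ has $a_k<\sigma+\sum_{t<k}s_t<\xi^*$. If product $K+1$ exists, then $\xi^*-a_{K+1}=g_{K+1}\le0$, and later products have $a_k\ge a_{K+1}$.

For part 3, let $q_k=\phi_1\cdots\phi_k$ and $q_0=1$. For active $k$,

$$
w_k=\frac{s_k}{g_kq_{k-1}}=\frac1{q_k}-\frac1{q_{k-1}},
$$

so $q_k=1/(1+w_1+\dots+w_k)$. By part 2, the integrand in (Curve) is the no-purchase probability of the staircase market on $[0,\xi^*]$. Let $\Lambda(\xi)$ be its integral up to $\xi$. If $K=0$, then $\Lambda(\xi^*)=\xi^*=\sigma$ and we are done.

Otherwise, we claim that $\sigma-\Lambda(a_k)=g_kq_{k-1}$ for every active $k$. This holds for $k=1$ because $\Lambda(a_1)=a_1$. Suppose it holds for $k$. Put $\xi=a_{k+1}$ if $k<K$, and $\xi=\xi^*$ if $k=K$. Then

$$
\sigma-\Lambda(\xi)=g_kq_{k-1}-(\xi-a_k)q_k=q_k\Bigl(\sigma+\sum_{t\le k}s_t-\xi\Bigr).
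$$

For $k<K$ this is the claim for $k+1$. For $k=K$ it gives $\Lambda(\xi^*)=\sigma$. Thus $L=\Lambda$ on $[0,\xi^*]$, and $w_k(\sigma-L(a_k))=w_kg_kq_{k-1}=s_k$. ∎

## EC.5. Proof of Theorem 1

Write $L=L_B(\cdot\,;\sigma)$ and $\ell_k=L(a_k)$. For $0\le\delta\le\sigma$ and $0\le d<\sigma$, let

$$
\psi(\delta,d)=\frac{(\delta-d)^+}{\sigma-d}=\Bigl(1-\frac{\sigma-\delta}{\sigma-d}\Bigr)^+ .
$$

This function is nondecreasing in $\delta$ and nonincreasing in $d$. In the staircase market, an active product $k$ sells $w_k(L(\xi)-\ell_k)^+$ on $[0,\xi]$. Counting these consumers by their choices and using Lemma 2 gives

$$
\xi=L(\xi)+\sum_{k\le K}s_k\,\psi\bigl(L(\xi),\ell_k\bigr)\qquad\text{for }0\le\xi\le\xi^*. \tag{EC.1}
$$

Now consider the given schedule. For $t\in B$, let $d_t=c\,\nu(E\cap\{t\notin S\})$. Then

$$
0<c\,\nu(t\in S)\le cs_0-d_t\le\sigma-d_t ,
$$

so (1) yields $u_t/c\ge s_t/(\sigma-d_t)$.

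Take any event $D\subseteq E$, and put $\delta=c\,\nu(D)\le\sigma$. We have $c\,\nu(D\cap\{t\in S\})\ge(\delta-d_t)^+$. Since $U(S)\ge c+u(S\cap B)$ on $D$,

$$
\Pr(D)\ge c\,\nu(D)+\sum_{t\in B}u_t\,\nu\bigl(D\cap\{t\in S\}\bigr)\ge H(\delta), \tag{EC.2}
$$

where $H(\delta):=\delta+\sum_{t\in B}s_t\,\psi(\delta,d_t)$. The function $H$ is strictly increasing and does not depend on $D$.

We show by induction that $d_k\le\ell_k$ for every active $k$. Assume this for all $t<k$. Then

$$
H(\ell_k)\ge\ell_k+\sum_{t<k}s_t\,\psi(\ell_k,\ell_t)=a_k\ge\Pr\bigl(E\cap\{k\notin S\}\bigr)\ge H(d_k).
$$

The equality is (EC.1) at $\xi=a_k$, where the terms with $t\ge k$ vanish. The last inequality is (EC.2). Hence $d_k\le\ell_k$.

Finally, let $\xi=\Pr(E)$. If $\xi\ge\xi^*$, then $L(\xi)=\sigma\ge c\,\nu(E)$. Otherwise, the inequalities $d_k\le\ell_k$ together with (EC.1) and (EC.2) give

$$
H\bigl(L(\xi)\bigr)\ge\xi\ge H\bigl(c\,\nu(E)\bigr).
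$$

Since $H$ is strictly increasing, the result follows. ∎

## EC.6. Proof of Theorem 2

We first turn the staircase market into a schedule on $[0,1]$.

**Lemma EC.1.** *Let $B\subseteq N$ and $\sigma=1-s(B)$. For every sufficiently small $\eta>0$, some schedule and weights involving only $B$ reproduce $(x_t,s_t)_{t\in B}$ and have the following properties. Each active $k$ has weight $w_k$. Each inactive $k$ has weight at least $s_k/\eta$. For every $\xi\in[0,1]$, the no-purchase mass in $[0,\xi]$ is at least $L_B(\xi;\sigma)-\eta$.*

*Proof.* Let $Q$ be the set of inactive products, so that $\xi^*=1-s(Q)$. Take $\eta<\xi^*-a_K$, where $a_0=0$. Offer each active $k$ on $(a_k,1]$ with weight $w_k$.

All active products are present throughout $I=(\xi^*-\eta,1]$, which has length $s(Q)+\eta$. By Lemma 2, each $t\in Q$ has $x_t\le1-\xi^*$. We can therefore place $Q$ in $I$ by part 2 of Lemma 1.

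The consumers in $I$ who buy nothing from $Q$ have mass $\eta$. They divide among the other alternatives in proportion to the weights, just as the last $\eta$ consumers of the staircase market do. Hence every active $k$ sells $s_k$.

The schedule agrees with the staircase market up to $\xi^*-\eta$. The last claim follows because $L_B(\cdot\,;\sigma)$ has slope at most one and is constant after $\xi^*$. ∎

To prove the theorem, take $u\in\Theta$ and an active $k$. Apply Theorem 1 with $B=N$, $c=1$, $\sigma=s_0$ and $E=\{k\notin S\}$. By Lemma 2,

$$
\nu(k\in S)\ge s_0-L_N(a_k;s_0)=s_k/w_k .
$$

Thus $u_k\le w_k=\overline u_k$ by (1). The remaining assertions follow from Lemma EC.1 with $B=N$ and $\eta\to0$. When all products are active, its schedule is the stated nested one. ∎

## EC.7. Proof of Theorem 3

The following construction is also used for Proposition 3.

**Lemma EC.2.** *Let $A\subseteq N$ and $B=N\setminus A$. Suppose positive numbers $(v_j)_{j\in A}$ satisfy*

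$$
\frac{v_j}{1+v(A)}\,L_B\bigl(x_j;1-s(B)\bigr)>s_j\qquad\text{for } j\in A.
$$

*Then some $u\in\Theta$ has $u_j\le v_j$ for all $j\in A$.*

*Proof.* Take the schedule of Lemma EC.1 and multiply its product weights by $c=1+v(A)$. Add each $j\in A$ on $[0,x_j]$ with weight $v_j$. The total weight faced by any consumer, including the no-purchase option, grows by a factor of at most $c$.

Hence each $t\in B$ sells at least $s_t$. Each $j\in A$ sells at least $(v_j/c)\bigl(L_B(x_j;1-s(B))-\eta\bigr)$, which exceeds $s_j$ for small $\eta$. Part 1 of Lemma 1 completes the proof. ∎

*Existence of the root.* By Lemma 2, the second factor in (Lower) is positive, continuous and nondecreasing in $v$. So $\Phi_j$ is continuous and strictly increasing, with $\Phi_j(0)=0$.

At $v=3/(s_0(x_j-s_j))$, we have $\sigma=(1+v)s_0>3/(x_j-s_j)>3$. Thus $g_k\ge\sigma-1\ge\sigma/2$ and

$$
\prod_k\phi_k\ge1-\sum_k\frac{s_k}{g_k}\ge1-\frac2\sigma .
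$$

Also $v/(1+v)\ge1-1/\sigma$. Therefore $\Phi_j(v)\ge x_j(1-3/\sigma)>s_j$, and the root lies in the stated interval.

*Validity.* Let $B=N\setminus\{j\}$ and $u\in\Theta$. Apply Theorem 1 with $E=\{j\in S\}$, $c=1+u_j$ and $\sigma=cs_0$. It gives $s_j=u_j\nu(E)\le\Phi_j(u_j)$, so $u_j\ge\underline u_j$.

*Sharpness.* Put $v=\underline u_j$, $c=1+v$, $\sigma=cs_0$ and $L=L_B(\cdot\,;\sigma)$. There are two cases.

First suppose that $L(x_j)=\sigma$. The equation $\Phi_j(v)=s_j$ gives $vs_0=s_j$, so $\sigma=s_0+s_j=1-s(B)$. Every $v'>v$ then satisfies the hypothesis of Lemma EC.2 for $A=\{j\}$. Hence the infimum of $u_j$ is at most $v$.

Now suppose that $L(x_j)<\sigma$, so that $x_j<\xi^*$. Let

$$
J=\{t\in B\mid a_t<x_j\},\qquad Q=B\setminus J,\qquad e=s_0-L(x_j)/c>0 .
$$

All products in $J$ are active by Lemma 2. Offer $j$ on $[0,x_j]$ with weight $v$. Offer each $t\in J$ on $(a_t,1]$ with weight $u_t=cw_t$.

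On $[0,x_j]$, this is the staircase market with its no-purchases split between the no-purchase option and $j$ in the ratio $1:v$. On this interval the no-purchase mass is $s_0-e$, and $j$ sells $vL(x_j)/c=s_j$. Each $t\in J$ sells

$$
w_t\bigl(L(x_j)-L(a_t)\bigr)=s_t-u_te .
$$

These masses sum to $x_j$, which gives

$$
1-x_j=s(Q)+e\bigl(1+u(J)\bigr).
$$

Each $t\in Q$ has $x_t\le1-x_j$. We can therefore place $Q$ in $(x_j,1]$ by part 2 of Lemma 1, against the weight $1+u(J)$. The remaining mass $e(1+u(J))$ divides in proportion to the weights, so each $t\in J$ receives its missing sales $u_te$. The record is reproduced with $u_j=v$.

The last assertion of the theorem follows from Theorem 2 and the connectedness of $\Theta$. ∎

## EC.8. Proof of Proposition 3

Let $B=N\setminus A$ and $j\in A$. Apply Theorem 1 with $c=1$, $\sigma=1-s(B)\ge s_0$ and $E=\{j\in S\}$. It shows that $u_jL_B(x_j;1-s(B))\ge s_j$ for every $u\in\Theta$. By Theorem 3, the same inequality holds for $\underline u_j$.

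Choose $\gamma>1$ with $\gamma\underline u(A)<1$, and put

$$
v_j=\frac{\gamma\underline u_j}{1-\gamma\underline u(A)}\qquad\text{for }j\in A.
$$

Then $v_j/(1+v(A))=\gamma\underline u_j$, so Lemma EC.2 applies. Taking $\gamma$ close to one proves the claim. ∎

## EC.9. Proofs of Corollary 1 and Theorem 4

We use the following standard fact.

**Lemma EC.3.** *Suppose $T$ maximizes $R(\cdot\,;v)$ among its own subsets. Then $R(T;u)\ge R(T;v)$ for all $u\ge v$.*

*Proof.* Let $z=R(T;v)$. Each $j\in T$ has $r_j\ge z$, since otherwise deleting it would increase revenue. Hence

$$
\sum_{j\in T}(r_j-z)u_j\ge\sum_{j\in T}(r_j-z)v_j=z,
$$

which is the claim. ∎

*Proof of Corollary 1.* By Theorem 2, the infimum of $1/U(N)$ is $1/(1+\overline u(N))$. If $\overline u$ is finite, this equals $\prod_k\phi_k$ by EC.4. Otherwise both quantities are zero. The revenue statement follows from Theorem 2 and Lemma EC.3. ∎

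*Proof of Theorem 4.* Each $\mathcal F_i$ is downward closed, so each online assortment of the lower-limit plan is optimal among its subsets under $\underline u^i$. Lemma EC.3 gives the first assertion.

For the second, fix a segment and drop its index. For an assortment $S$, let

$$
z=\max_{T\subseteq S}R(T;\underline u),\qquad \kappa=1+\min\{1,\underline u(S)\}.
$$

We claim that

$$
\inf_{u\in\Theta}R(S;u)\le\kappa z. \tag{EC.3}
$$

Let $A=\{j\in S\mid r_j>\kappa z\}$. If $A$ is empty, the claim is immediate. Otherwise put $\beta=\underline u(A)$. Since $R(A;\underline u)\le z$,

$$
\kappa z\beta<\sum_{j\in A}r_j\underline u_j\le z(1+\beta).
$$

If $\kappa=2$, this gives $\beta<1$. If $\kappa<2$, then $\beta\le\underline u(S)<1$. In both cases $\beta<1$ and $1+\beta\le\kappa$. For the vector $u$ of Proposition 3,

$$
\sum_{j\in S}(r_j-\kappa z)u_j\le\sum_{j\in A}(r_j-\kappa z)u_j\le(1+\varepsilon)\frac{z(1+\beta)-\kappa z\beta}{1-\beta}\le(1+\varepsilon)\kappa z .
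$$

Thus $R(S;u)\le(1+\varepsilon)\kappa z$, and (EC.3) follows as $\varepsilon\to0$.

Now take an optimal solution of (Robust). Replace each $S_i$ by its best subset under $\underline u^i$. The new solution is feasible, so its value under the lower limits is at most $\underline Z$. Every feasible assortment has $1/\kappa\ge\max\{1/2,\pi_0\}$. Multiplying (EC.3) by $\alpha_i$ and summing over segments completes the proof. ∎

## EC.10. Details of Example 2

Here $s_0=\theta$. For $j\le n$, every other product has $a_k\ge\theta=x_j$. Hence $\Phi_j(v)=\theta v/(1+v)$ and $\underline u_j=1/(n-1)$. By (1), every compatible vector has $u_h\ge(1-2\theta)/\theta$.

*Part 1.* Let $W=u_1+\dots+u_n$ for a compatible vector. These products sell at most $\theta W/(1+W)$ while $h$ is absent, and at most $\theta W/u_h$ while it is present. Their total sales are $\theta$, so $W(1+W)\ge u_h$. Thus $W\to\infty$ uniformly over $\Theta$. Offering $\{1,\dots,n\}$ shows that $Z^*\to1$.

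Under $\underline u$, an assortment without $h$ earns at most $n/(2n-1)<r_h$. The lower-limit plan therefore contains $h$.

Consider the schedule that offers $\{1,\dots,n-1\}$, $\{n,h\}$ and $\{h\}$ with probabilities $\theta$, $\theta$ and $1-2\theta$. It reproduces the record with

$$
u_1=\dots=u_{n-1}=1,\qquad u_n=\frac{1+u_h}{n-1},\qquad \frac{u_h}{1+u_h}=\frac{1-2\theta}{1-\theta-\theta/n}.
$$

Under these weights, any assortment containing $h$ sells product $n$ with probability at most $1/n$. It sells products $1,\dots,n-1$ with probability $o(1)$. Its revenue is therefore at most $r_h+1/n+o(1)$.

*Part 2.* Offering $\{h\}$ guarantees $1/2-o(1)$. The scaled estimate has $u_1=1/(n\theta)$. Under independence, conditioning on product 1 being offered gives $1/n\le\theta+u_1/u_h$.

The independence estimate exists for small $\theta$. Indeed, give $h$ weight $\theta^{-2}$ and each other product weight $2\theta^{-2}/(2n-3)$. Under independence, each of these other products sells $2\theta/(2n-1)+o(\theta)>s_j$. Product $h$ sells $1-\theta-2n\theta/(2n-1)+o(\theta)$, which is slightly too little, so we verify existence directly from the function $G$ of EC.1. For every nonempty set $A$ of products, $\Pr(S\cap A\ne\emptyset)>s(A)$ is needed for coercivity. This holds when $h\notin A$ or $A=\{h\}$. When $A$ consists of $h$ and $k\ge1$ other products, it reads $1-\theta(1-\theta)^k>1-2\theta+k\theta/n$, which also holds. Choose $\gamma>1$ with $\Pr(S\cap A\ne\emptyset)\ge\gamma s(A)$ for all $A$. Integrating over the level sets of $\lambda$ gives

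$$
G(\lambda)\ge\mathbb E\max_{j\in S}\lambda_j^+-\sum_js_j\lambda_j\ge\sum_j\bigl(\gamma s_j\lambda_j^+-s_j\lambda_j\bigr),
$$

where the maximum over an empty set is zero. Thus $G$ is coercive and the estimate exists.

For both estimates, $u_1\to\infty$ as $\theta\to0$. Once $u_1>1$, the unique optimal assortment under the estimate is $\{1\}$. By Theorem 3, its worst-case revenue is $\underline u_1/(1+\underline u_1)=1/n$. ∎
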